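# Sparseness-Enforcing Projections in Linear Time and Constant Space at Any Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections onto level sets of Hoyer's sparseness measure are the basic operation of learning under explicit sparseness constraints. The known constant space algorithm for them is linear in the dimension $n$ only if the machine precision is treated as a constant: on $w$-bit entries its worst-case time is $\Theta(nw)$. This paper gives a deterministic algorithm that computes the exact projection in place in $O(n)$ time with $O(1)$ extra words, for every $w\ge\log n$. As a by-product, the extra space for linear time integer selection in the restore model drops from $O(\log n)$ words to $O(1)$. For input that may only be scanned, a randomized constant space algorithm reduces the number of scans from $\Theta(w)$ to $O(\min\{\sqrt{w/\log w},\ \log n/\log\log n\})$. A matching lower bound is proved for all polylogarithmic word sizes and every fixed target sparseness.

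## 1 Introduction

Many signals can be explained by a few elements of a suitable dictionary, natural images being the classical example (Olshausen and Field 1996). When such representations are learned, it is convenient to prescribe how sparse they should be. The learning algorithm then repeatedly replaces a vector by the nearest vector of the prescribed sparseness. This step lies in the innermost loop, so its time and memory requirements matter.

### 1.1 Sparseness Measure and Projections

Hoyer (2004) measures the sparseness of $x\in\mathbb R^n\setminus\{0\}$ by
$$\sigma(x)=\frac{\sqrt n-\|x\|_1/\|x\|_2}{\sqrt n-1}.$$
After signs and scale have been removed, enforcing a sparseness $\sigma^*\in(0,1)$ amounts to projecting a non-negative vector onto
$$T=\{s\in\mathbb R^n_{\ge0}:\ \|s\|_1=\lambda_1,\ \|s\|_2=\lambda_2\},\qquad \lambda_1/\lambda_2=\sqrt n-\sigma^*(\sqrt n-1).$$
We write $\tau=\lambda_1^2/\lambda_2^2\in(1,n)$.

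Thom, Rapp and Palm (2015) proved that a unique projection is a rescaled soft-shrinkage of $x$. They locate the shrinkage offset by bisection, with one scan of the input per step and constant extra space. The number of steps is bounded by appeal to finite machine precision, which gives their linear time theorem.

### 1.2 Machine Precision and Model of Computation

We make the precision explicit. The input is an array of $n$ cells, each holding an integer in $[0,2^w)$, where $w\ge\log n$ and logarithms are binary. This covers fixed-point data, since positive scaling does not change the projection. No cell has a spare bit.

Arithmetic, shifts and bitwise operations on $O(w)$-bit integers take constant time. Randomized algorithms can also draw a random word in constant time. We assume that $\tau$ can be compared in constant time with a ratio of $O(w)$-bit integers, which holds when $\tau$ or $\sigma^*$ is such a ratio.

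In this model the bisection algorithm needs $\Theta(w)$ scans in the worst case. For example, take $x=(2^w-1,\,2^{w-1},\,2,\,1,\,0,\dots,0)$ and choose $\tau$ so that the offset is $3/2$. Bisection starts from $[0,2^{w-1}]$ and stops only at a midpoint in $[1,2)$, which takes $w-1$ scans. The worst-case time is thus $\Theta(nw)$, which is at least of order $n\log n$.

### 1.3 Contributions of this Paper and Related Work

Our main result, Theorem 1, removes the factor $w$ and keeps the space constant.

The algorithms of Hoyer (2004), Theis et al. (2005), Potluru et al. (2013) and Thom and Palm (2013) need at least quasi-linear time. Liu, Wang and Song (2019) extended the representation of the projection to all inputs and gave algorithms with worst-case time $O(n\log n)$.

Linear time alone can be obtained by breakpoint search with medians (Blum et al. 1973; Brucker 1984; see Condat 2026 for a recent extension). That method needs a working copy, because the coordinates of the result must appear in their original order. For the underlying selection problem, Elmasry et al. (2014) achieved linear time with $O(n)$ extra bits. Chan, Munro and Raman (2014) achieved it for integers with $O(\log n)$ extra words in the *restore model*, where the input may be modified if it is restored afterwards.

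The latter result is the closest predecessor of Theorem 1, and Corollary 1 improves it to $O(1)$ words. We take from it the idea of partitioning integers while leaving their leading bits in place. Gaining space by compressing integer keys appears in Franceschini et al. (2007), and our case distinction resembles the compress-or-random arguments of catalytic computation (Cook et al. 2025).

Our second contribution concerns algorithms that, like bisection, only scan the input while searching for the offset. Theorems 2 and 3 determine how many scans they need. For $w=\Theta(\log n)$ the answer is $\Theta(\sqrt{\log n/\log\log n})$. Bisection can therefore be improved more than quadratically, but no scanning algorithm with constant space runs in linear time.

Multi-pass methods for selection (Munro and Paterson 1980) and for LP-type problems (Assadi et al. 2019) use $O(\log n/\log\log n)$ scans with polylogarithmically many words. Assadi et al. also prove lower bounds for planar linear programming. Our lower bound uses tree pointer jumping (Klauck et al. 2001), which Chakrabarti et al. (2008) applied to selection, and a halving argument in the manner of Alon and Maass (1988). We prove the versions we need.

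Section 2 presents the in-place algorithm, Section 3 treats read-only input, and Section 4 concludes. The proofs are collected in the appendix.

## 2 In-Place Sparseness-Enforcing Projections

We first reduce the projection to a search with a simple test. We then show how to carry out this search inside the input array.

### 2.1 Representation of the Projection

For $\alpha\in\mathbb R$ let $q(\alpha)$ be the vector with entries $(x_i-\alpha)_+=\max(x_i-\alpha,0)$, and put
$$d(\alpha)=|\{i:x_i>\alpha\}|,\qquad f(\alpha)=\|q(\alpha)\|_1,\qquad g(\alpha)=\|q(\alpha)\|_2^2,\qquad \Phi=f^2-\tau g.$$
Let $\mu$ be the multiplicity of the largest entry $x_{\max}$. The following statement is due to Thom et al. (2015) and Liu et al. (2019). The appendix contains a short proof.

**Representation Theorem.**

(a) *If $\mu\ge\tau$, the projections of $x$ are the points of $T$ supported on the maximal entries of $x$. One of them is given by an explicit formula.*

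(b) *If $\mu<\tau$, then $\Phi$ has exactly one zero $\alpha^*<x_{\max}$, and the unique projection is $\lambda_2\,q(\alpha^*)/\|q(\alpha^*)\|_2$. For every real $\alpha$,*
$$\alpha\le\alpha^*\iff d(\alpha)>\tau\ \text{ and }\ \Phi(\alpha)\ge0.\tag{1}$$

### 2.2 Testing Candidate Offsets

The *moments* of a collection of entries are their number, their sum and their sum of squares. By (1), we can *test* whether an integer $c$ satisfies $c\le\alpha^*$ in constant time from the moments of the entries above $c$.

Entries above $\alpha^*$ are called *survivors*. If their moments are $(d^*,\ell_1,\ell_2^2)$, then
$$\alpha^*=\frac1{d^*}\left(\ell_1-\sqrt{\frac{\tau\,(d^*\ell_2^2-\ell_1^2)}{d^*-\tau}}\right).\tag{2}$$
By *computing the projection exactly* we mean computing these three integers and leaving the array in its original state. A last scan then writes the projection from the closed form, as in Thom et al. (2015). Rounding occurs only in this output step.

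Case (a) and the case $\alpha^*<0$, in which every entry survives, are recognized and settled with two scans. From now on we assume $\mu<\tau$ and $0\le\alpha^*<2^w$.

### 2.3 Linear Time and Constant Space at Any Precision

A fast search must move the undecided entries together, so that it need not read the others again. These moves have to be undone later, and there is no memory in which to record them.

We therefore determine $\alpha^*$ one digit at a time, with digits of a constant number $\gamma$ of bits. The entries that have the correct digit are moved to the front, but only their lower bits travel. The digits stay behind and record the permutation.

If this halves the working range, the cost of the step is part of a geometric series. If it does not, more than half of the recorded digits are equal. They can then be compressed, which frees enough bits to record an entire search with medians.

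To state the algorithm, put $n_j=\lfloor n/2^j\rfloor$ and $w_j=w-j\gamma$. *Digit $j$* of a cell consists of its bits $w_{j+1},\dots,w_j-1$. In round $j$, the undecided entries are those in $[a,a+2^{w_j})$, and $m$ is their number.

**Algorithm 1.** Start with $a=0$, $m=n$ and $j=0$.

1. If $m=0$, go to step 6. If $w_j\le\gamma$, test all integers in $[a,a+2^{w_j})$, compute the survivors' moments, and go to step 6.
2. Find the largest $\theta\in\{0,\dots,2^\gamma-1\}$ with $a+\theta2^{w_{j+1}}\le\alpha^*$, and replace $a$ by this number. Add the undecided entries whose digit $j$ exceeds $\theta$ to the moments of the known survivors. Let $m$ count those whose digit $j$ equals $\theta$.
3. Among cells $1,\dots,n_j$, gather at the front the lowest $w_{j+1}$ bits of all cells whose digit $j$ equals $\theta$.
4. If $m\le n_{j+1}$, increase $j$ and go to step 1.
5. Otherwise compress digit $j$ of cells $1,\dots,n_j$ (Lemma 2), finish the search using the freed bits (Lemma 1), and decompress.
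6. Undo all executions of step 3 in reverse order.

Step 3 works on $n_j$ cells even if fewer entries are undecided. Its range thus depends only on $j$, and no stack of ranges is required.

**Theorem 1.** *For every $w\ge\log n$, every $\tau\in(1,n)$ and every input, a projection onto $T$ can be computed exactly and deterministically in $O(n)$ time with $O(1)$ extra words. The constants are independent of $w$, $\tau$ and $x$.*

The algorithm uses nothing about $\alpha^*$ except the test, so it also solves the selection problem.

**Corollary 1.** *The $r$-th largest of $n$ integers can be found in the restore model in $O(n)$ deterministic time with $O(1)$ extra words.*

## 3 Projections from Read-Only Input

The input may be shared with other processes or reside on a sequential medium. We now forbid writing and count scans.

### 3.1 A Constant Space Algorithm with Few Scans

We maintain an interval containing $\alpha^*$ and combine two kinds of progress. Random sampling reduces the number $m$ of entries in the interval. Once $m$ is small compared with $d^*-\tau$, ignoring these entries barely changes the zero of $\Phi$. Each further scan then multiplies the length of the interval by a factor of order $m/(d^*-\tau)$.

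For polylogarithmic $w$, making this factor $2^{-R}$ costs about $R/\log w$ scans, and the remaining search costs $w/R$ scans. We choose $R$ to balance the two.

**Theorem 2.** *There is a randomized algorithm with $O(1)$ extra words that accesses the input only by read-only scans and always computes a projection exactly. For every input, its expected number of scans is*
$$O\!\left(\min\left\{\sqrt{\frac{w}{\log w}},\ \frac{\log n}{\log\log n}\right\}\right),$$
*and its expected time is $n$ times this bound.*

### 3.2 A Matching Lower Bound

Call an algorithm *oblivious* if it reads a read-only input along a sequence of positions that is independent of the input and of its random bits. Repeated scanning is a special case. Computation between reads is unrestricted.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $S\ge w\ge\log n$ and $2\le\tau\le n-\sqrt n$. Suppose an oblivious algorithm with $S$ bits of state outputs the number of survivors with probability at least $2/3$ on every input with $\mu<\tau$. Then it makes at least $(c\Lambda-1)n$ reads, where*
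$$\Lambda=\min\left\{\sqrt{\frac{w}{\log S}},\ \frac{\log n}{\log S}\right\}.$$

The condition on $\tau$ holds for every fixed $\sigma^*\in(0,1)$ when $n$ is large. An always correct scanning algorithm can be stopped after three times its expected number of scans, so the bound also applies to expectations. Hence Theorem 2 is optimal whenever $w\le(\log n)^{O(1)}$, even among algorithms with polylogarithmically many words.

## 4 Conclusions

The sparseness projection can be computed in linear time and constant extra space without treating the precision as a constant. If the input may only be scanned, this is impossible, and we determined the optimal number of scans for polylogarithmic word sizes.

These are worst-case asymptotic results. The constants have not been optimized, and we make no claim about speed in practice. It remains open whether linear time and constant space are attainable on read-only input with adaptive random access, and whether Theorem 2 can be made deterministic.

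## Appendix: Technical Details and Proofs for Sections 2 and 3

Symbols introduced within a proof are local to it. Away from the entries of $x$ we have $f'=-d$ and $g'=-2f$. Since $\Phi$ is continuous, it follows that
$$\Phi(s)-\Phi(t)=2\int_s^t\big(d(\alpha)-\tau\big)f(\alpha)\,\mathrm d\alpha\qquad(s\le t).\tag{3}$$

### Representation Theorem

*Proof.* All points of $T$ have the same Euclidean norm, so projecting means maximizing $\langle x,s\rangle$ over $T$.

(a) We have $\langle x,s\rangle\le x_{\max}\lambda_1$, with equality exactly when $s$ is supported on the maximal entries. Such a point of $T$ exists. Give $\mu-1$ of these coordinates the value
$$\psi=\frac1\mu\left(\lambda_1-\sqrt{\frac{\mu\lambda_2^2-\lambda_1^2}{\mu-1}}\right)>0$$
and give the last one the value $\lambda_1-(\mu-1)\psi$.

(b) Let $\xi$ be the $(\lfloor\tau\rfloor+1)$-th largest entry. Then $\xi<x_{\max}$, and $d(\alpha)>\tau$ exactly when $\alpha<\xi$. On $[\xi,x_{\max})$, the Cauchy–Schwarz inequality gives $f^2\le dg\le\tau g$. Equality throughout would force $\mu=d=\tau$, so $\Phi<0$ there.

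By (3), $\Phi$ is strictly decreasing on $(-\infty,\xi]$ and tends to $+\infty$ as $\alpha\to-\infty$. This gives the unique zero and (1).

Put $q=q(\alpha^*)$. For $s\in T$,
$$\langle x,s\rangle\le\alpha^*\lambda_1+\langle q,s\rangle\le\alpha^*\lambda_1+\lambda_2\|q\|_2.$$
Equality holds exactly for $s=\lambda_2q/\|q\|_2$, which lies in $T$ because $\Phi(\alpha^*)=0$. Formula (2) follows from the relations $f=\ell_1-d^*\alpha^*$, $d^*g-f^2=d^*\ell_2^2-\ell_1^2$ and $f^2=\tau g$ at $\alpha^*$. ∎

### Proof of Correctness of the In-Place Algorithm

A *field* is a fixed range of bit positions in each cell. Suppose some of the first $m$ cells are flagged. To *gather* a field, run through $i=1,\dots,m$, and swap the fields of cells $u$ and $i$ whenever $i$ is the $u$-th flagged position. This moves the flagged contents to the front in their original order. Given the flags, the same swaps in reverse order undo the operation.

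The first lemma is a reversible form of the search with medians.

**Lemma 1.** *There is an absolute integer constant $C$ with the following property. Suppose the entries are divided into known non-survivors, $m\ge1$ undecided entries, and known survivors whose moments are given, with each class strictly below the next. Suppose the undecided entries share known leading bits, and their remaining bits occupy a field of cells $1,\dots,m$. Given a stack of $Cm$ bits with constant time push and pop, the moments of all survivors can be computed in $O(m)$ time with $O(1)$ extra words, and the cells are restored.*

*Proof.* We first implement the selection algorithm of Blum et al. (1973) so that it returns the entry of a given rank and restores the cells. For $m<24$, compute ranks by counting.

Otherwise, for $i=1,\dots,\lfloor m/5\rfloor$, swap the median of cells $5i-4,\dots,5i$ into cell $i$ and push its position within the group. This disturbs neither earlier medians nor later groups. Recursively select the median $y$ of the first $\lfloor m/5\rfloor$ cells, and undo the swaps.

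At least $3(m-4)/10$ entries are $\le y$, and at least as many are $\ge y$. So at most $3m/4$ lie strictly on either side of $y$. Count both sides. If $y$ is not the answer, gather the side that contains it, pushing the flags and their count. Then recurse and undo the gathering.

No entry has to be saved across a recursive call, since the flags make $y$ unnecessary. A call pushes $O(m)$ bits, including its return address and its counters in a self-delimiting code of $O(\log m)$ bits. The time satisfies $t(m)\le t(m/5)+t(3m/4)+O(m)$ and is therefore $O(m)$. Sizes decrease geometrically along a chain of calls, so the stack holds $O(m)$ bits.

For the search, select a median $y$ of the undecided entries and test it in $O(m)$ time. If $y\le\alpha^*$, only the entries above $y$ remain undecided. Otherwise add the undecided entries $\ge y$ to the known survivors, so that only those below $y$ remain.

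If any entries remain, gather them with the flags recorded on the stack, recurse, and undo the gathering. The moments are kept in global registers. Each call at least halves $m$, so time and stack height are $O(m)$. ∎

**Lemma 2.** *Let $\gamma\ge2$ be constant. Suppose a $\gamma$-bit field has a known value $\theta$ in at least half of $m$ consecutive cells. In $O(m)$ time with $O(1)$ extra words, $(\gamma/2-1)m$ bits of this field can be freed for use as a stack. The field can afterwards be restored within the same bounds.*

*Proof.* Encode $\theta$ by the bit 0, and any other value by its $\gamma$ bits followed by a 1. A cell then saves $\gamma-1$ bits or loses one. The total saving is at least $(\gamma/2-1)m\ge0$.

Order the cells cyclically, starting just after a position where the partial sum of the savings is smallest. In this order all partial sums are non-negative, as in the cycle lemma of Dvoretzky and Motzkin (1947). Regard the fields, in this order, as one string of $\gamma m$ bits.

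The first $i$ code words occupy at most $\gamma i$ bits. After reading field $i$, we can therefore append its code word without overwriting an unread field. The unused end of the string is the stack, and each of its bits can be addressed in constant time.

To restore the fields, parse the code words backwards. The last bit of each determines its length. Writing field $i$ does not touch the first $\gamma(i-1)$ bits, which contain all remaining code words. ∎

*Proof of Theorem 1.* Take $\gamma=2C+2$. We claim that the following holds at the start of round $j$.

- The number $a$ is a multiple of $2^{w_j}$, and $a\le\alpha^*<a+2^{w_j}$.
- There are $m\le n_j$ entries in $[a,a+2^{w_j})$. Their lowest $w_j$ bits occupy the lowest $w_j$ bits of cells $1,\dots,m$.
- The moments of the entries $\ge a+2^{w_j}$ are known.

This is true for $j=0$. Given these properties, any integer in $[a,a+2^{w_j})$ can be tested in $O(m+1)$ time. Steps 1 and 2 use at most $2^\gamma$ tests. In step 1 these tests find $\lfloor\alpha^*\rfloor$, and the survivors are exactly the entries above it.

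Gathering preserves the order of the flagged contents. The entries that remain undecided therefore arrive in the first cells, ahead of anything else flagged among the first $n_j$ cells. Hence the properties hold in round $j+1$ if step 4 starts that round.

If step 5 is reached, the updated $m$ exceeds $\lfloor n_j/2\rfloor$. So digit $j$ equals $\theta$ in more than half of the first $n_j$ cells. Lemma 2 provides a stack of $Cn_j\ge Cm$ bits within digit $j$. Lemma 1, applied to the disjoint field of the lowest $w_{j+1}$ bits, completes the search. Both fields are then restored.

To undo the gathering of round $j$ we need $n_j$, that round's value of $\theta$, and digit $j$ of the cells. The first is a function of $j$. The second is digit $j$ of the final value of $a$. The third is not changed by the gatherings of round $j$ or of later rounds. Thus step 6 restores the input using $O(1)$ words.

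Round $j$ and its reversal take $O(n_j+1)$ time, and the search stops at the latest when $n_j=0$. Step 5 is executed at most once. The total time is $O(n)$. ∎

*Proof of Corollary 1.* Let $y$ be the $r$-th largest entry and put $\alpha^*=y-\frac12$. An integer $c$ satisfies $c\le\alpha^*$ exactly when $d(c)\ge r$. If $c=0$ fails this test, then $y=0$. Otherwise run Algorithm 1 with this test and remember the largest integer that passes. Every non-survivor is at most this integer, so $y$ is the smallest entry above it. ∎

*Remark.* The bounds of Theorem 1 also hold when cells store arbitrary non-negative reals and arithmetic has unit cost. A cell can then carry $C$ stack bits through the addition of one of $2^C$ multiples of $x_{\max}+1$. The procedure of Lemma 1, which only compares, swaps and tests entries, applies directly.

### Analysis of the Scanning Algorithm

We may assume that $n$ is large, since otherwise the input fits into $O(1)$ words. A *bracket* is a pair of integers $a\le\alpha^*<b$ of width $W=b-a\le2^w$. The entries in $(a,b)$ are now called *undecided*. Let $m$ be their number, and let $k$ be the number of entries $\ge b$. The problem is solved when $m=0$, and in particular when $W=1$.

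Put $B=\lceil(\log n)^{1/3}\rceil$, $L=\lceil w/B\rceil$ and $\eta=2^{-L}$. Then $L\ge B$, $BL=O(w)$ and $B\eta\le1$.

**Lemma 3.** *Given a bracket with $m\ge1$, one can compute a sub-bracket using $O(1)$ words, $O(1)$ expected scans and $O(n)$ expected time. With probability at least $1/2$, it has width at most $\lceil\eta W\rceil$ or at most $8m/B$ undecided entries.*

*Proof.* Put
$$h=\lceil\eta W\rceil,\qquad\varepsilon=\eta^4/32,\qquad K=1/(\varepsilon^2\eta).$$
The *grid points* are the numbers $a+jh$ in $(a,b)$. They divide $[a,b)$ into at most $2^L$ half-open *segments*. Let $\pi_1$ and $\pi_2$ be the smallest powers of two that are at least $\min(1,B/m)$ and $\min(1,K/m)$, respectively.

*Procedure.* In one scan, pick each undecided entry independently with probability $\pi_1$. The grid points that bound a segment containing a picked entry are the *marks*. Store their $L$-bit indices and sort them.

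In a second scan, pick each undecided entry independently with probability $\pi_2$. Round each picked $x_i$ up to $a+\varepsilon hz_i$ with an integer $z_i$. Since $1/\varepsilon$ is an integer, rounding does not change which grid points the entry exceeds. For each of the intervals into which the marks divide the bracket, accumulate the moments of the corresponding $z_i$.

If the first scan picks more than $16B$ entries, or the second more than $16K$, return the old bracket. By Markov's inequality, each event has probability at most $1/8$. Stopping early only saves scans, so we ignore it when counting them.

For a mark $t$, form estimates $\tilde d(t),\tilde f(t),\tilde g(t)$ as follows. The entries $\ge b$ contribute exactly, and the rounded entries of the second sample contribute with weight $1/\pi_2$. *Predict* that $t\le\alpha^*$ if $\tilde d(t)>\tau$ and $\tilde\Phi(t):=\tilde f(t)^2-\tau\tilde g(t)\ge0$.

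Suppose $j$ marks receive this prediction. Start at the $j$-th mark, or at $a$ if $j=0$, and walk along the marks towards $\alpha^*$, with one exact test per scan. Return the two consecutive points, among the marks and $a,b$, that bracket $\alpha^*$. The number of scans in the walk is at most two plus the number of wrong predictions.

*Implementation.* The $z_i$ and all $O(B)$ counters have $O(L)$ bits, so they fit into $O(1)$ words. The interval of a sampled entry is found in constant time by parallel comparison (Fredman and Willard 1993). One multiplication replicates its key, one subtraction compares it with all marks, and a second multiplication sums the masked sign bits. The work between scans takes $O(B^2)$ time.

*Accuracy.* Put $Y=f(b)+(k+m)W$ and $Z=mWY$. On $[a,b]$ we have $f\le Y$. Also $mW\le Y$, and $\tau W\le Y$ because $\tau<d^*\le k+m$.

For a sum of $m$ terms in $[0,1]$, the estimate from the second sample has variance at most $m^2/K$. By Chebyshev's inequality, it errs by more than $\varepsilon m$ with probability at most $\eta$. Rounding moves an entry by at most $\varepsilon W$, and a rounded entry exceeds a grid point by at most $W$. So at a fixed grid point, with probability at least $1-3\eta$,
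$$|\tilde d-d|\le\varepsilon m,\qquad|\tilde f-f|\le2\varepsilon mW,\qquad|\tilde g-g|\le3\varepsilon mW^2.\tag{4}$$
These bounds imply
$$|\tilde\Phi-\Phi|\le2\varepsilon mW(2Y+2\varepsilon mW)+3\varepsilon\tau mW^2\le8\varepsilon Z.$$

*Growth of $\Phi$.* Suppose $[s,s+h]\subset[a,b)$ and $d(s+h)\ge\tau+\eta m$. On this interval $d\ge\max(k,\eta m)\ge\eta(k+m)/2$. Therefore
$$\int_s^{s+h}f\ \ge\ hf(b)+\eta(k+m)h^2/4\ \ge\ \eta^3WY/4,$$
and (3) gives
$$\Phi(s)-\Phi(s+h)\ge\eta^4Z/2=16\varepsilon Z.\tag{5}$$

*Wrong predictions.* Call a grid point $t$ *safe* if one of the intervals $(t+h,\alpha^*]$ and $(\alpha^*+h,t]$ contains at least $2\eta m$ entries. We show that (4) implies a correct prediction at a safe point.

In the first case, $d(t+h)>\tau+2\eta m$ and $\Phi(t+h)\ge0$. Thus $\tilde d(t)>\tau$, and (5) gives $\tilde\Phi(t)\ge8\varepsilon Z$.

In the second case, the prediction is correct if $\tilde d(t)\le\tau$. Otherwise $d(t)>\tau-\varepsilon m$, so $d(\alpha^*+h)>\tau+\eta m$, and (5) gives $\Phi(\alpha^*+h)\le-16\varepsilon Z$. By (3), $\Phi$ increases by at most $2\varepsilon Z$ from $\alpha^*+h$ to $t$. Hence $\tilde\Phi(t)\le-6\varepsilon Z<0$.

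The two samples are independent, and the expected number of marks is at most $4B$. So the expected number of wrong predictions at safe marks is at most $12B\eta=O(1)$.

If unsafe grid points exist, let $t_1$ and $t_2$ be the smallest and the largest. The set $(t_1+h,\alpha^*]\cup(\alpha^*+h,t_2]$ contains fewer than $4\eta m$ entries. It also contains all but $O(1)$ of the segments that have an unsafe endpoint. The expected number of unsafe marks is thus at most $O(1)+8\eta m\pi_1=O(1)$. This proves the bound on the number of scans.

*Progress.* If an entry of the first sample is still undecided, the new bracket is its segment and has width at most $h$. Otherwise the undecided entries lie in the two runs of unpicked entries adjacent to $\alpha^*$ in sorted order. These runs have expected total length at most $2(1/\pi_1-1)\le2m/B$, so their total length exceeds $8m/B$ with probability at most $1/4$. Together with the two early stops, the failure probability is at most $1/2$. ∎

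The first outcome of Lemma 3 can occur at most $B$ times before $W=1$. Repeating the lemma therefore reduces $m$ by a factor $2^j$ within
$$O(B+j/\log B)\tag{6}$$
expected scans. The next lemma converts a small value of $m$ into fast convergence.

**Lemma 4.** *Suppose $k>\tau$ and $m\le\delta(k-\tau)$ for a given $\delta\in(0,1]$. One scan and $O(w)$ further operations yield a sub-bracket of width at most $3\delta W+2$.*

*Proof.* For $\alpha\le b$ put
$$f_0(\alpha)=\sum_{x_i\ge b}(x_i-\alpha),\qquad G(\alpha)=2(k-\tau)\int_\alpha^bf_0.$$
The function $G$ is a convex, strictly decreasing quadratic on this range, with $G(b)=0$. One scan determines both $G$ and $\Phi(b)$.

On $[a,b)$ we have $k-\tau\le d-\tau\le(1+\delta)(k-\tau)$ and $0\le f-f_0\le m(b-\alpha)\le\delta f_0$. By (3),
$$G(\alpha^*)\le-\Phi(b)\le(1+\delta)^2G(\alpha^*).$$
Define $\hat\alpha<b$ by $G(\hat\alpha)=-\Phi(b)$. Then $\hat\alpha\le\alpha^*$, and convexity gives
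$$\frac{b-\hat\alpha}{b-\alpha^*}\le\frac{G(\hat\alpha)}{G(\alpha^*)}\le1+3\delta.$$
Hence $\alpha^*-\hat\alpha\le3\delta W$. Compute $a'=\max(a,\lfloor\hat\alpha\rfloor)$ by bisection on the known quadratic, and take $b'=\min(b,\,a'+1+\lceil3\delta W\rceil)$. ∎

We also need a starting bracket in which $m$ is not much larger than $\Delta:=\max(1,d^*-\tau)$.

**Lemma 5.** *Let $1\le R\le w$ be an integer. With $O(\log w+(\log n)/R)$ scans and $O(1)$ words, one can find a bracket that satisfies $m=O(2^R\Delta)$ with probability at least $1/15$.*

*Proof.* Put $\nu=f(\alpha^*)/\tau$, so that $g(\alpha^*)=\tau\nu^2$. Then
$$\sum_{x_i>\alpha^*}(x_i-\alpha^*-\nu)^2=(d^*-\tau)\nu^2.$$
Hence at most $4\Delta$ survivors lie within $\nu/2$ of $\alpha^*$.

*Upper endpoint.* Let $J=\lceil\tau\rceil\le d^*$. Pick each entry independently with a power-of-two probability in $(1/(2J),1/J]$, and let $y$ be the largest picked entry. Rank the entries in decreasing order, breaking ties by position. The rank of $y$ lies in $[J/2,J]$ with probability at least $\frac14(1-1/J)^{J-1}>1/12$. In that event $0<y-\alpha^*\le2\nu$. If nothing is picked or $y\le\alpha^*$, return the bracket $0,2^w$.

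By binary search, find the least $j\in\{0,\dots,w\}$ with $y-2^j\le\alpha^*$. Bisect the bracket $y-2^j,\,y$ three times, stopping early at width 1. In the event above, its width is now at most $\max(1,\nu/2)$. The number $u$ of undecided survivors is then at most $4\Delta$.

*Lower endpoint.* In trials $j=1,2,\dots$, pick each undecided entry independently with probability $2^{-jR}$. If nothing is picked, stop. If the largest picked entry is at most $\alpha^*$, make it the new $a$ and stop. In any case, stop after the first trial with $2^{jR}\ge10n$.

Let $j_0\ge1$ be least with $2^{j_0R}\ge10u$, and imagine that all trials up to $j_0$ are drawn. With probability at least $9/10$, trial $j_0$ picks no survivor. The loop then stops for one of the first two reasons at some $j\le j_0$.

List the undecided non-survivors in decreasing order. Let $\Gamma_j$ be the length of the initial run of this list that is not picked in trial $j$. Then $\mathbb E\,\Gamma_j\le2^{jR}$, so $\sum_{j\le j_0}\Gamma_j\le20\cdot2^{j_0R}$ with probability at least $9/10$. When both events occur, the final bracket satisfies
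$$m\le u+20\cdot2^{j_0R}=O(2^R\Delta).$$
The overall probability is at least $\frac1{12}\cdot\frac45=\frac1{15}$. ∎

*Proof of Theorem 2.* Every step returns a valid bracket, so the answer is always correct. Starting from the bracket $0,2^w$, bound (6) with $j=\lfloor\log n\rfloor+1$ gives $O(\log n/\log\log n)$ expected scans. This proves the theorem for $w>\log^2n$.

For $w\le\log^2n$ we have $\log B=\Theta(\log w)$. Put $R=\lceil\sqrt{w\log w}\rceil$ and $\delta=2^{-R}/3$. Apply Lemma 5, and then reduce $m$ by a factor $2^{3R}$ using Lemma 3. With probability at least $1/15$, this gives $m=O(2^{-2R}\Delta)$.

In that event, either $m=0$, or $\Delta=d^*-\tau$ and $k-\tau\ge\Delta-m\ge\Delta/2$. In the latter case the hypothesis of Lemma 4 holds, since $n$ is large. We check whether $m=0$ or this hypothesis holds, and start again otherwise. The expected number of attempts is at most 15.

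The hypothesis of Lemma 4 persists in sub-brackets. After $\lceil w/R\rceil$ applications the width is at most 5, and three bisection steps finish the search. The expected number of scans is
$$O\!\left(\log w+\frac{\log n}{R}+B+\frac{R}{\log w}+\frac wR\right)=O\!\left(\sqrt{\frac w{\log w}}\right).$$
We run whichever of the two procedures has the smaller bound. Each scan, with its accompanying work, takes $O(n)$ time. ∎

### Proof of the Lower Bound

Consider a complete $t$-ary tree with levels $0,\dots,D$. Each internal node points to one of its children, chosen independently and uniformly. Bob knows the pointers on even levels and Alice those on odd levels. Let $v_0,\dots,v_D$ be the path obtained by following the pointers from the root. The following lemma is a form of the known lower bound for tree pointer jumping.

**Lemma 6.** *Let $t\ge8$. Suppose the players deterministically exchange $D-1$ alternating messages of $S$ bits, with Alice speaking first. Any function of the messages equals $v_D$ with probability at most $(16DS+4)/t$.*

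*Proof.* Let $\Pi_j$ be message $j$, and put $Z_j=(\Pi_1,v_1,\dots,\Pi_j,v_j)$. This is itself the transcript of a protocol, so the players' inputs are independent given $Z_j$. Message $\Pi_{j+1}$ is sent by the player who does not own $v_j$. Let $G_j$ be the event that $\Pr(v_{i+1}\mid Z_i)\le4/t$ for all $i<j$. For $j<D$ it is determined by $Z_j$.

For each player, consider that player's pointers in the subtree of $v_j$. Take the relative entropy, in nats, of their law given $Z_j$ with respect to the uniform law. Let $I_j$ be the expectation of this quantity multiplied by the indicator of $G_j$. We claim that $I_j\le8S/t$ for both players and all $j<D$. Initially $I_0=0$.

The law of the input of the owner of $v_j$ is unaffected by $\Pi_{j+1}$. The chain rule, applied first to the pointer at $v_j$, gives $I_{j+1}\le I_j$ for this player.

For the sender, conditioning on $\Pi_{j+1}$ adds at most $S$ to the expected relative entropy. Since the uniform law is a product, the relative entropies of the $t$ child subtrees sum to at most that of the whole subtree. Given $Z_j$, the child $v_{j+1}$ is independent of the sender's input, and on $G_{j+1}$ it has probability at most $4/t$. Therefore $I_{j+1}\le(4/t)(I_j+S)\le8S/t$. This proves the claim.

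The function $y\ln y-y+1$ is non-negative, and it is at least $y/2$ for $y\ge4$. So for any law on $t$ points, the total mass of the points with probability above $4/t$ is at most twice the relative entropy. Applied to the pointer at $v_j$, this gives $\Pr(G_j\setminus G_{j+1})\le16S/t$.

Finally, the output is determined by $Z_{D-1}$. The probability that it equals $v_D$ and $G_D$ holds is therefore at most $4/t$. ∎

We next encode the tree in a projection problem with prescribed $\tau$. Let $N\le4t^D$ be twice the number of nodes.

**Lemma 7.** *Let $\tau\ge2$ and $n\ge\tau+N+2$. To each choice of pointers one can assign a vector of $n$ non-negative integers of $O(D^2\log t)$ bits, with $\mu<\tau$, such that:*

(a) *each internal node has two entries that depend only on its pointer, and all other entries are fixed;*

(b) *the number of survivors determines $v_D$.*

*Proof.* Put $k_0=\lfloor\tau\rfloor-1$ and $k=k_0+3$. Then $1<k-\tau\le2$ and $k\le4k_0$.

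*Layout.* Define radii by $\rho_D=30$ and $\rho_j=5t(N+2)\rho_{j+1}$, and put $U=4\rho_0$. The root has center $z_{v_0}=2\rho_0$. The $i$-th child of a node $v$ on level $j$ has center $z_v+4i\rho_{j+1}$.

The *core* of $v$ is $[z_v-\rho_j,z_v+\rho_j]$, and its *territory* is $(z_v-2\rho_j,z_v+2\rho_j)$. The territories of its children are disjoint and lie in its core.

Call the $N$ endpoints of all cores the *base entries*, and define
$$H_0(\alpha)=\sum_{y\text{ base}}(y-\alpha)_+-(k-\tau)\alpha.$$
All slopes of $H_0$ lie in $[-(N+2),-1]$. Put $\kappa=\lfloor H_0(z_{v_0})\rfloor$, so that $|\kappa|\le NU$.

*Pointers.* If $v$ is on level $j$ and points to $u$, put
$$\delta_v=\lfloor H_0(z_v)\rfloor-\lfloor H_0(z_u)\rfloor.$$
Then $0\le\delta_v\le4t(N+2)\rho_{j+1}+1<\rho_j$. Replace the base entries of $v$ by $z_v\pm(\rho_j+\delta_v)$. Leaves keep their base entries. Let $H$ be defined like $H_0$, using these $N$ *tree entries*.

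The replacement at $v$ adds $\delta_v$ to the function on the core of $v$ and changes nothing outside its territory. On the core of the leaf $\ell=v_D$, only the ancestors of $\ell$ contribute, and their contributions telescope:
$$H(\alpha)-\kappa=H_0(\alpha)-\lfloor H_0(z_\ell)\rfloor.$$
Consequently,
$$H(z_\ell-30)-\kappa\ge30,\qquad H(z_\ell+30)-\kappa\le-29.\tag{7}$$

*Matching the target sparseness.* Put $M=100N^2U^2$. Add $k_0$ entries equal to $M$ and three entries equal to an integer $z\in[U,M]$, and fill the vector with zeros. Write
$$V_1=k_0M+3z,\qquad V_2=k_0M^2+3z^2,\qquad Q(z)=\tau V_2-V_1^2-2\kappa V_1.$$
Using $\tau-k_0\ge1$ and $U,|\kappa|\le M/100$, we obtain
$$Q(U)\ge k_0M^2-6k_0MU-9U^2-8|\kappa|k_0M>0,$$
$$Q(M)\le-kM^2+2|\kappa|kM<-12kM.$$
Moreover $|Q'(z)|=6|\tau z-V_1-\kappa|\le12kM$ on $[U,M]$. Hence some integer $z\in[U,M)$ satisfies $|Q(z)|\le12kM$. Fix such a $z$, which does not depend on the pointers. Now $\mu=k_0<\tau$ and $\log M=O(D^2\log t)$, and (a) holds.

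*Location of the offset.* Let $f_1$ and $g_1$ be the contributions of the tree entries to $f$ and $g$. For $\alpha\in[0,U]$,
$$f=V_1-k\alpha+f_1,\qquad g=V_2-2\alpha V_1+k\alpha^2+g_1.$$
Expanding gives
$$\Phi=2V_1(H-\kappa)-Q(z)+\big[f_1^2-2k\alpha f_1+k(k-\tau)\alpha^2-\tau g_1\big].$$
The term in square brackets has absolute value at most $6kN^2U^2$. Since $V_1\ge kM/4$, it follows that
$$\left|\frac{\Phi}{2V_1}-(H-\kappa)\right|\le25\quad\text{on }[0,U].$$
By (7), $\alpha^*$ lies in the interior of the core of $\ell$.

For $\ell$ and each of its ancestors, exactly the upper entry survives. For any other node, both entries survive or neither does, according to the position of its territory. So the number of survivors is $k$ plus the number of base entries above $z_\ell$. This number is different for different leaves, which proves (b). ∎

*Proof of Theorem 3.* Let $P=\lfloor c\Lambda\rfloor$. If $P=0$ there is nothing to prove. Suppose that $P\ge1$ and that the algorithm makes at most $Pn$ reads. Put $D=4P+3$ and $t=64DS$.

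Since $P\le c\sqrt S$, we have $\log t=O(\log S)$. Thus $\log N=O(c\log n)$ and $D^2\log t=O(c^2w)$. If $c$ is small enough, then $n$ is large, $N\le n^{1/3}\le n2^{-4P-4}$, and the entries from Lemma 7 fit into $w$ bits. Also $\tau+N+2\le n$.

At least $n/2$ positions are read at most $2P$ times. Choose two disjoint sets of such positions whose common size is a power of two in $(n/8,n/4]$.

Divide the read sequence into phases. A phase ends as soon as half of one current set has been read within it. Replace that set by the half that was read, and replace the other set by a half that was not read in this phase. If the sequence ends first, keep an unread half of each set.

Each completed phase reads every member of one of the two final sets. There are therefore at most $4P$ completed phases, and at most $4P+1$ phases in all. Both final sets have size at least $n2^{-4P-4}\ge N$, and no phase reads from both.

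Place the entries of Alice's nodes in the first set, those of Bob's nodes in the second, and the fixed entries in all remaining positions. Every phase can now be simulated by one player, who then sends the $S$-bit state. After merging phases and padding, this is a protocol with $4P+2=D-1$ alternating messages in which Alice speaks first.

By Lemma 7, its last message determines $v_D$ with probability at least $2/3$. Some fixed choice of the random bits preserves this success probability over the random pointers. But Lemma 6 bounds it by $(16DS+4)/t\le5/16$, a contradiction. ∎
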